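# A Noisy Projection Neural Network for Global Cardinality Minimization: Sharp Smoothing Rate and Generic Recovery without Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection neural network of Li and Bian finds local minimizers of box-constrained regression problems with cardinality penalty. We study a noisy counterpart, the reflected Langevin equation on a polytope with a logarithmic smoothing of the cardinality function, and obtain global minimizers. For the smoothing parameter $(1+t)^{-\beta}$, the noise adds a dimension term to the objective. When the resulting objective is lower semicontinuous, we determine the critical $\beta$ for convergence in probability to its global minimizers. On a box, this gives parameters that solve the problem of Li and Bian globally for every convex loss with Lipschitz gradient.

For a generic system of $m$ linear equations in $n>m$ box-constrained unknowns with a solution of sparsity $k<m$, no cooling is needed. If the constant gain satisfies $(n-m)/(n-k)<\gamma<1$, the network converges in probability to the sparse solution from every initial point, however fast the smoothing parameter vanishes. With fast enough smoothing, the time needed for a given confidence does not depend on the required accuracy. Neither end of this interval can be moved in general. The constants depend on the instance, and no polynomial bound in the dimension is claimed.

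## 1. Introduction

Li and Bian [1] consider the sparse regression problem

$$\min\ f(x)+\lambda\|x\|_0\quad\text{s.t. } x\in Q:=\prod_{i=1}^n[-l_i,\upsilon_i],\tag{1}$$

where $f$ is smooth and convex, $\lambda>0$ and $l_i,\upsilon_i\ge0$. We assume $l_i+\upsilon_i>0$. They smooth the penalty, decrease the smoothing parameter along a projection neural network, and prove that the corrected accumulation points are local minimizers. However, minimizing $f$ over any prescribed support gives a local minimizer of (1). The question left open is whether a smoothing network can select the best support.

The same question arises for the model

$$\min\ \|x\|_0\quad\text{s.t. } Ax=b,\ x\in Q,\tag{2}$$

with $A\in\mathbb R^{m\times n}$. A fixed $k$-sparse vector is determined by $k+1$ generic measurements [2], whereas $\ell_1$ minimization needs about $2k\log(n/k)$ when $k\ll n$ [3]. Continuation with nonconvex penalties narrows this gap, but the message-passing schemes studied in [4, 5] do not close it.

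The classical route to global optimality is to add noise and cool it. For a fixed finite or smooth landscape, a temperature $c/\log t$ works when $c$ exceeds a critical depth [6, 7, 8]. On a finite landscape with a trap, the error probability of annealing decays at best like a power of time [9]. This theory applies to a frozen relaxation of (1). It does not cover a potential that becomes singular as time passes.

In that situation the noise acts differently. Take the solutions $(s,s,1-s)$, $0\le s\le1$, of $x_1=x_2$, $x_1+x_3=1$ in $[0,2]^3$. Both endpoints are local minimizers of $\|x\|_0$. The Gibbs weight of the penalty $\gamma\sum_i\log|x_i|$ is $s^{-2\gamma}(1-s)^{-\gamma}$. For $1/2<\gamma<1$ it is integrable at the spurious endpoint and not integrable at the sparsest one. This suggests that constant noise releases the state from the first and leaves it trapped at the second. We prove this in every dimension. The contributions are the following.

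- For generic instances of (2) with $k<m$ and $(n-m)/(n-k)<\gamma<1$, the network recovers the sparse solution $x^*$ at constant noise and gain. Its error exceeds $r$ with probability at most $Ce^{-ct}+C(\mu(t/3)/r)^c$, where $\mu$ is the smoothing parameter. The interval is sharp apart from its endpoints. If $x^*$ is interior to $Q$, the estimate is stable under small measurement errors (Theorem 4).
- On an arbitrary polytope, with zero loss and all but finitely many gains, we prove a dichotomy. Either the state approaches an explicit union of strata under every vanishing schedule, or it does not concentrate under any schedule (Theorem 1).
- With a smooth loss and $\mu(t)=(1+t)^{-\beta}$, we find the critical $\beta$ for global convergence whenever the effective objective is lower semicontinuous (Theorem 2). For (1) with convex $f$ and $\gamma>1$, the condition $\beta(\gamma-1)n<1$ suffices, and the constant $1$ is optimal (Theorem 3).

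Several ingredients come from earlier work. Logarithmic penalties are standard [10], and Dalalyan and Tsybakov [11] ran Langevin dynamics for such a prior with fixed smoothing. The $L^2$ estimates and path arguments follow the approach of [8]. Our exponents are those that govern log canonical thresholds of arrangements [12], and a similar count governs Keller–Segel collisions [13]. The closest optimization mechanism we know is that of Benaïm and Miclo [14]. Their diffusion also converges without cooling, but its noise vanishes at the optimal value, which must be known in advance. In Theorem 4 the noise is constant and $k$ need not be known.

Section 2 collects preliminary facts. Section 3 treats the smoothing function and Section 4 the network. Section 5 applies the results to (1) and (2). The weighted inequalities are proved in the appendices.

**Notations.** $\mathcal X\subset\mathbb R^n$ is a compact convex polytope of dimension $d\ge1$ on which no coordinate vanishes identically. Gradients, volumes $|K|$, codimensions and Brownian motion refer to its affine hull. Integrals are over $\mathcal X$ unless indicated, and $B_r(x)$ is a closed ball in $\mathcal X$. Positive constants $C,c$ may change from line to line and do not depend on $\mu$ or $t$. The symbol $\asymp$ means equality up to such factors.

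## 2. Preliminaries

**Definition 1.** A *stratum* is a nonempty set $\mathcal X_J=\{x\in\mathcal X:x_J=0\}$, where $J\subseteq\{1,\dots,n\}$. For a stratum $\sigma$, let $Z_\sigma$ be the set of coordinates that vanish on all of $\sigma$. Let $\sigma(x)$ be the smallest stratum containing $x$.

A nonempty intersection of strata is a stratum. Every stratum is of the form $\sigma(x)$, and $|Z_{\sigma(x)}|=n-\|x\|_0$.

**Proposition 1** ([15] and compactness). *There are $\kappa\ge1$ and $\epsilon_0>0$ such that the following holds for all $x\in\mathcal X$ and all $J$. If $\|x_J\|_\infty\le\epsilon_0$, then $\mathcal X_J\neq\emptyset$. If $\mathcal X_J\ne\emptyset$, then $\operatorname{dist}(x,\mathcal X_J)\le\kappa\|x_J\|_\infty$.*

**Proposition 2** ([16]). *If $K$ is a convex body and $u\in H^1(K)$ has mean $\bar u$, then $\int_K(u-\bar u)^2\le(\operatorname{diam}K)^2\int_K\|\nabla u\|^2$.*

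The next proposition combines Tanaka's existence theorem [17], the heat kernel bounds for reflecting Brownian motion [18], Girsanov's theorem and the variational form of the forward equation [19].

**Proposition 3.** *Let $v(x,t)$ be continuous, and Lipschitz in $x$ locally uniformly in $t$. The equation $dX=v\,dt+\sqrt2\,dW+dR$, where $R$ is the normal reflection term, has a unique global solution in $\mathcal X$, which is a Markov process. For $t>0$, $X_t$ has an a.e. positive density. Its $L^2$ norm is bounded in terms of $\mathcal X$, $t$ and a bound for $v$ up to time $t$.*

*Start the process at time $s$ from a subprobability density $p_s\in L^2$, and kill it at a Lipschitz rate $\chi\ge0$. Its density $p_t$ belongs to $L^2_{\rm loc}(H^1)\cap H^1_{\rm loc}((H^1)^*)$, and for $\phi\in H^1$,*

$$\frac d{dt}\int\phi p_t=-\int\langle\nabla p_t-p_tv,\nabla\phi\rangle-\int\chi\phi p_t.\tag{3}$$

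## 3. Smoothing function of $\|x\|_0$ and its weight

We use the smoothing function

$$\Theta(x,\mu)=\sum_{i=1}^n\frac{\log(1+x_i^2/\mu^2)}{\log(1/\mu^2)},$$

which tends to $\|x\|_0$ as $\mu\downarrow0$. Fix a gain $\gamma>0$ and a loss $g$ with Lipschitz gradient. For $0<\mu\le1$, put

$$V_\mu(x)=g(x)\log\frac1\mu+\frac\gamma2\sum_i\log(x_i^2+\mu^2),\qquad \omega_\mu=e^{-V_\mu}.$$

Up to a term independent of $x$, $V_\mu$ equals $(g+\gamma\Theta)\log(1/\mu)$.

**Definition 2.** The *exponent* of a stratum and the *effective objective* are

$$w(\sigma)=\gamma|Z_\sigma|-\operatorname{codim}\sigma,\qquad U(x)=g(x)-w(\sigma(x)).$$

Thus $w(\mathcal X)=0$, and $U(x)=g(x)+\gamma\|x\|_0-\dim\sigma(x)$ up to a constant. Let $\Sigma$ be the union of the strata with positive exponent. If $\Sigma\ne\emptyset$, let $a$ be the smallest positive exponent.

**Proposition 4.** *Let $g=0$, and suppose that $w(\sigma)\ne0$ for all strata $\sigma\neq\mathcal X$.*

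*(i) If $\Sigma=\emptyset$, then $\omega_0=\prod_i|x_i|^{-\gamma}$ is integrable.*

*(ii) If $\Sigma\neq\emptyset$, then for $u\in H^1$, $0<r\le1$ and $\theta=\gamma n+1$,*

$$\int u^2\omega_\mu\le C\int\|\nabla u\|^2\omega_\mu+C\mu^a\Big(\int|u|\omega_\mu\Big)^2,\tag{4}$$

$$\int_{\operatorname{dist}(x,\Sigma)\ge r}\omega_\mu\le Cr^{-\theta}.\tag{5}$$

*(iii) If the only stratum with positive exponent is a point $\{x^*\}$, then (5) holds with $\theta=a$. Moreover, for $r\ge\mu$,*

$$\int_{B_r(x^*)}u^2\omega_\mu\le Cr^2\int\|\nabla u\|^2\omega_\mu+C\mu^a\Big(\int|u|\omega_\mu\Big)^2.\tag{6}$$

*Proof.* See Appendix B.

The essential point is that $C$ stays bounded as $\mu\downarrow0$, although the wells of $V_\mu$ become infinitely deep. For a general loss we use the following condition.

**Assumption 1.** $w(\tau)\ge w(\sigma)$ whenever $\tau\subseteq\sigma$.

It gives $U(x)=\min_{\sigma\ni x}\{g(x)-w(\sigma)\}$, and it is equivalent to the lower semicontinuity of $U$.

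**Definition 3.** Let $\mathcal M=\operatorname{argmin}U$. Let $H(x,y)$ be the infimum of $\sup_\Gamma U$ over continuous paths $\Gamma\subset\mathcal X$ from $x$ to $y$. The *depth* of $U$ is

$$D=\sup_{x\in\mathcal X}\ \inf_{y\in\mathcal M}\,[H(x,y)-U(x)].$$

Concatenating paths gives $H(x,z)\le\max\{H(x,y),H(y,z)\}$.

**Proposition 5.** *Let Assumption 1 hold and let $\epsilon>0$.*

*(i) There is $\delta>0$ such that $\|x-y\|\le\delta$ implies $H(x,y)\le\max\{U(x),U(y)\}+\epsilon$.*

*(ii) For a fixed closed set $B\subseteq\mathcal X$, $\int_B\omega_\mu\le C\mu^{\min_BU-\epsilon}$. For fixed $x\in\mathcal X$ and $r>0$, $\int_{B_r(x)}\omega_\mu\ge c\mu^{U(x)+\epsilon}$.*

*(iii) Let $\ell\in\mathbb R$, $D'\ge0$, $\delta_0>0$, and let $\chi\geq0$ be continuous. Suppose that for each $x\in\mathcal X$, either $\chi\ge1$ on $B_{\delta_0}(x)$, or a path in $\{U\le U(x)+D'\}$ joins $x$ to $\{U\le\ell\}$. Then, with $\nu=\mu^{-\ell}\omega_\mu$ and $u\in H^1$,*

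$$\int u^2\nu\le C\mu^{-\epsilon}\Big[\mu^{-D'}\int(\|\nabla u\|^2+\chi u^2)\nu+\Big(\int|u|\nu\Big)^2\Big].\tag{7}$$

*Proof.* See Appendix C.

## 4. Neural network

A *schedule* is a nonincreasing $C^1$ function $\mu:[0,\infty)\to(0,1]$.

**Algorithm 1** (noisy projection neural network). From any $X_0\in\mathcal X$, run

$$dX_t=-\nabla V_{\mu(t)}(X_t)\,dt+\sqrt2\,dW_t+dR_t.\tag{8}$$

Without noise, the velocity in (8) is the limit of $\tau^{-1}[-x+P_{\mathcal X}(x-\tau\nabla V_\mu)]$ as $\tau\downarrow0$. So (8) differs from the network of [1] in three ways: the noise, the infinitesimal projection step and the smoothing function.

When $g\neq0$, the factor $\log(1/\mu)$ in $V_\mu$ acts as a cooling of the loss. When $g=0$, the noise and gain are constant and only the smoothing changes.

### 4.1. Basic dynamic properties of (8)

Let $p_t$ be the density of the possibly killed process. For a constant $\ell$, put

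$$\nu_t=\mu(t)^{-\ell}\omega_{\mu(t)},\quad h_t=p_t/\nu_t,\quad Y(t)=\int h_t^2\nu_t,\quad\mathcal E_t(u)=\int\|\nabla u\|^2\nu_t.$$

Note that $\int h_t\nu_t\le1$.

**Lemma 1.** *For Borel sets $B$, $(\int_Bp_t)^2\le Y(t)\int_B\nu_t$. For a.e. $t$,*

$$Y'=-2\mathcal E_t(h_t)-2\int\chi h_t^2\nu_t-\int h_t^2\,\partial_t\nu_t.\tag{9}$$

*If $\psi:\mathcal X\to[0,1]$ is Lipschitz and equals $1$ on $\{\chi>0\}$, then the mass killed during $[s,s']$ is at most*

$$\int\psi p_s+\int_s^{s'}\sqrt{\mathcal E_t(\psi)\,\mathcal E_t(h_t)}\,dt.\tag{10}$$

*Proof.* The first claim is the Cauchy–Schwarz inequality. Since $\nabla p_t+p_t\nabla V_{\mu(t)}=\nu_t\nabla h_t$, testing (3) with $h_t$ gives (9). Testing it with $\psi$ and dropping $\int\psi p_{s'}\ge0$ gives (10). ∎

### 4.2. Convergence without cooling

**Theorem 1.** *Let $g=0$, and suppose that $w(\sigma)\ne0$ for all strata $\sigma\ne\mathcal X$. This excludes finitely many $\gamma$. The following holds for every initial point and every schedule, with constants that depend on the schedule only through a lower bound for $\mu(1)$.*

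*(i) If $\Sigma=\emptyset$, the laws of $X_t$, $t\ge1$, are uniformly absolutely continuous with respect to volume.*

*(ii) If $\Sigma\neq\emptyset$, then for $t\ge2$ and $0<r\le1$,*

$$\mathbb P\Big(\sup_{t\le s\le t+1}\operatorname{dist}(X_s,\Sigma)>r\Big)\le Cr^{-1-\theta/2}\big(e^{-ct}+\mu(t/2)^{a/2}\big).$$

*In case (ii), $\operatorname{dist}(X_t,\Sigma)\to0$ in probability whenever $\mu(t)\to0$. If $\mu$ decays at least exponentially, the distance tends to zero exponentially fast almost surely.*

*Proof.* Take $\ell=0$. Then $\partial_t\nu_t\ge0$ for every schedule, so by (9),

$$Y'\le-2\mathcal E_t(h_t)-2\int\chi h_t^2\nu_t.\tag{11}$$

First let $\chi=0$. Proposition 3 gives $Y(t)\le Y(1)\le C$ for $t\geq1$. Hence $\mathbb P(X_t\in B)^2\le C\int_B\omega_0$, and Proposition 4(i) proves (i).

If $\Sigma\neq\emptyset$, then (4) and (11) give $Y'\le-cY+C\mu(t)^a$. Integrating over $[t/2,t]$ yields

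$$Y(t)\le C\big(e^{-ct}+\mu(t/2)^a\big),\qquad t\ge2.\tag{12}$$

Now let $\chi$ be any killing rate that vanishes within distance $r$ of $\Sigma$. Take $\psi=\min\{1,(2\operatorname{dist}(\cdot,\Sigma)/r-1)_+\}$. By (11), $\int_s^{s+\Delta}\mathcal E_t(h_t)\,dt\le Y(s)$. So (5) and (10) give

$$\text{mass killed during }[s,s+\Delta]\ \le\ Cr^{-\theta/2}\big(1+\sqrt\Delta/r\big)\sqrt{Y(s)}.\tag{13}$$

Switch on the rate $\chi=\Lambda(\operatorname{dist}(\cdot,\Sigma)-r)_+$ at time $t$, take $\Delta=1$, and let $\Lambda\to\infty$. By continuity of paths, the killed mass tends to the probability in (ii). Thus (12) and (13) prove (ii). For the last claim, apply the Borel–Cantelli lemma at integer times with $r=e^{-c't}$ and $c'>0$ small. ∎

### 4.3. The critical smoothing rate

**Theorem 2.** *Let Assumption 1 hold and let $\mu(t)=(1+t)^{-\beta}$ with $\beta>0$. The following holds for every initial point.*

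*(i) If $\beta D<1$, then for every nonempty closed $B\subseteq\mathcal X$,*

$$\mathbb P(X_t\in B)\le t^{-\beta(\min_BU-\min U)/2+o(1)}.$$

*In particular, $\operatorname{dist}(X_t,\mathcal M)\to0$ in probability.*

*(ii) If $\beta D>1$, there is a neighborhood of $\mathcal M$ in which, with positive probability, the trajectory spends only finite total time. In particular, convergence to $\mathcal M$ in probability fails.*

*Proof.* We begin with an estimate used in both parts. Suppose that (7) holds with $\beta(D'+\epsilon)<1$. Since $|\partial_t\log\nu_t|\le C/(1+t)$, equation (9) gives

$$Y'\le-c\mu^{D'+\epsilon}(Y-C_1\mu^{-\epsilon})+\frac{CY}{1+t}.$$

Because $(1+t)\mu^{D'+\epsilon}\to\infty$, there is $s_0\geq1$ such that $Y'<0$ whenever $t\ge s_0$ and $Y\ge2C_1\mu^{-\epsilon}$. Therefore

$$Y(t)\le\max\{Y(s),\,2C_1\mu(t)^{-\epsilon}\},\qquad t\ge s\ge s_0.\tag{14}$$

(i) Proposition 5(iii) applies with $\chi=0$, $\ell=\min U$ and $D<D'<1/\beta$. So $Y(t)\le t^{o(1)}$ by (14). Lemma 1 and Proposition 5(ii) give the bound. If $B$ is closed and disjoint from $\mathcal M$, then $\min_BU>\min U$ by lower semicontinuity.

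(ii) We construct a trap and bound the mass that leaves it. Put $T=1/\beta$. Choose $z_0$ with

$$H^*:=\inf_{y\in\mathcal M}H(z_0,y)>U(z_0)+T,$$

and write $H_0=H(z_0,\cdot)$. By Proposition 5(i), the set $\{U\le H^*-T/2\}$ splits into finitely many pieces within each of which $H\le H^*-T/4$. On each piece, $\max\{H_0,H^*-T/4\}$ is constant. Hence there is $\eta\in(0,T/4)$ such that

$$U(x)\le H^*-T/2\ \text{ and }\ H_0(x)<H^*\quad\Longrightarrow\quad H_0(x)<H^*-4\eta.\tag{15}$$

Decreasing $\eta$, we may also assume $\ell:=H^*-T-3\eta\ge U(z_0)$.

Split $\{U\le H^*-2\eta\}$ into $S_0$, where $H_0<H^*$, and $S_1$, where $H_0\ge H^*$. Then $z_0\in S_0$ and $\mathcal M\subseteq S_1$. Let $5\delta$ be the radius given by Proposition 5(i) for the tolerance $\eta$. Points of $S_0$ and $S_1$ are then more than $5\delta$ apart. With $\rho=\operatorname{dist}(\cdot,S_0)$, define

$$\psi=\min\{1,(\rho/\delta-1)_+\},\qquad\chi=\min\{1,(\rho/\delta-2)_+\}.$$

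We check the hypothesis of Proposition 5(iii) with $D'=T-\eta$. If $\rho(x)\ge4\delta$, then $\chi=1$ on $B_\delta(x)$. If $U(x)\le\ell$, the constant path works. For the remaining $x$, it suffices to show $H_0(x)<U(x)+D'$.

- If $U(x)\le H^*-T/2$, then $x\in S_0$, and (15) gives $H_0(x)<\ell+D'<U(x)+D'$.
- Otherwise, joining $x$ to a nearby point of $S_0$ gives $H_0(x)\le\max\{H^*,U(x)+\eta\}\le U(x)+T/2$.

So (14) holds with $\epsilon=\eta/4$. Start the killed process at a time $s\ge s_0$ from the normalized restriction of $\nu_s$ to $B_\delta(z_0)$. Proposition 5(ii) gives $Y(s)\le C\mu(s)^{-\epsilon}$. By (14) and (9), uniformly in $t\geq s\geq s_0$,

$$\int_t^{2t}\mathcal E_{t'}(h_{t'})\,dt'\le Ct^{\beta\eta/4}.$$

The gradient of $\psi$ is supported in $\{\delta\le\rho\le2\delta\}$, where $U>\ell+T+\eta$. Hence $\mathcal E_t(\psi)\le Ct^{-1-\beta\eta/2}$. Also $\int\psi p_s=0$. Summing the integral in (10) over dyadic intervals shows that the total killed mass is at most $Cs^{-\beta\eta/8}$. This is less than $1$ for large $s$.

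Thus $\int_s^\infty\chi(X_t)\,dt<\infty$ has positive probability for a set of starting points of positive volume. The original process has an a.e. positive density at time $s$, so the same event has positive probability for it.

Finally, $\chi=1$ near $\mathcal M$. Convergence in probability would force $t^{-1}\int_0^t\chi(X_s)\,ds\to1$ in $L^1$, which is impossible. ∎

## 5. Application to the two regression models

### 5.1. Regression with cardinality penalty

**Theorem 3.** *Let $f$ have Lipschitz gradient on $Q$, and let $D_0$ be the depth of $E=f+\lambda\|\cdot\|_0$. Run (8) on $Q$ with $\gamma>1$, $g=(\gamma-1)f/\lambda$ and $\mu(t)=(1+t)^{-\beta}$, from any initial point.*

*(i) The distance to the global minimizers of (1) tends to zero in probability if $\beta(\gamma-1)D_0<\lambda$. It does not if $\beta(\gamma-1)D_0>\lambda$.*

*(ii) If $\beta(\gamma-1)n<1$, this convergence holds for every such convex $f$. If $\beta(\gamma-1)n>1$, it fails for some least-squares loss on $[0,1]^n$.*

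*Proof.* On a box, $w(\sigma)=(\gamma-1)|Z_\sigma|$. So Assumption 1 holds and $U=(\gamma-1)(E/\lambda-n)$. Theorem 2 gives (i).

Let $f$ be convex and let $x^*$ be a global minimizer. On the segment from $x$ to $x^*$ we have $f\le\max\{f(x),f(x^*)\}\le E(x)$. Hence $D_0\le\lambda n$.

For the converse, let $\bar x$ be the mean of the entries of $x$, and take

$$f(x)=\Lambda\sum_i(x_i-\bar x)^2+2\lambda n(1-\bar x)^2.$$

If $x$ has a zero entry, then $f(x)\ge\Lambda\bar x^2+2\lambda n(1-\bar x)^2\ge2\lambda n-o(1)$ as $\Lambda\to\infty$. So for large $\Lambda$ the unique global minimizer is $(1,\dots,1)$. A path from $0$ to it has a last point with a zero entry. Just after that point, $E\ge3\lambda n-o(1)$. Since $E(0)=2\lambda n$, we get $D_0\ge\lambda n-o(1)$. ∎

**Remark 1.** With $g=\gamma f/\lambda$, the drift is proportional to the gradient of the usual smoothed objective $f+\lambda\Theta$. The effective objective is then a multiple of $f+\lambda(1-1/\gamma)\|\cdot\|_0$ plus a constant. Thus the noise changes the penalty parameter, and the choice of $g$ in Theorem 3 compensates for this.

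### 5.2. Recovery from $k+1$ measurements

Let $x^*\in Q$, $k=\|x^*\|_0<m<n$ and $b=Ax^*$. Let $\mathcal X$ be the feasible set of (2). We assume $\mathcal X\ne\{x^*\}$, since otherwise there is nothing to solve.

**Assumption 2.** For each $x\in\mathcal X\setminus\{x^*\}$, the columns of $A$ indexed by $\{i:x_i\notin\{-l_i,0,\upsilon_i\}\}$ have rank $m$.

For fixed $x^*$, this holds for almost every $A$. Indeed, for almost every $A$ any $m$ columns are independent, and $A_{I^c}(x^*_{I^c}-z)\notin\operatorname{range}A_I$ whenever $|I|<m$ and $z\in\prod_{i\notin I}\{-l_i,0,\upsilon_i\}$ differs from $x^*_{I^c}$. Assumption 2 makes $x^*$ the unique solution of (2).

**Theorem 4.** *Let Assumption 2 hold, and run (8) with $g=0$ from any initial point.*

*(i) Let $\frac{n-m}{n-k}<\gamma<1$ and $a=\gamma(n-k)-(n-m)$. For every schedule, $t\ge3$ and $0<r\le1$,*

$$\mathbb P(\|X_t-x^*\|\ge r)\le Ce^{-ct}+C\big(\mu(t/3)/r\big)^{a/4}.\tag{16}$$

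*The constants depend only on $A,x^*,Q,\gamma$ and a lower bound for $\mu(1)$. If $\mu$ decays at least exponentially, then $X_t\to x^*$ exponentially fast almost surely.*

*(ii) In (i), suppose also that $x^*$ is interior to $Q$. Replace $b$ by $b+e$, where $\|e\|$ is sufficiently small. Then (16) holds uniformly in $e$ for all schedules with $\inf_t\mu(t)\ge\|e\|$.*

*(iii) If $\gamma<\frac{n-m}{n-k}$, no schedule gives $X_t\to x^*$ in probability.*

*(iv) If $\gamma>1$ and some feasible point vanishes at an index in the support of $x^*$, then convergence to $x^*$ in probability fails for $\mu(t)=(1+t)^{-\beta}$ with $\beta>1/(\gamma-1)$.*

*Proof.* At a feasible $x\ne x^*$, choose $m$ independent columns as in Assumption 2. The other $n-m$ coordinates parametrize $\mathcal X$ near $x$, subject only to their own bounds. Hence $d=n-m$, no coordinate vanishes identically, and $\operatorname{codim}\sigma(x)=n-\|x\|_0$. Also $\sigma(x^*)=\{x^*\}$. Therefore

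$$w(\{x^*\})=\gamma(n-k)-(n-m),\qquad w(\sigma)=(\gamma-1)|Z_\sigma|\quad\text{for }\sigma\ne\{x^*\}.\tag{17}$$

(i) By (17), $\{x^*\}$ is the only stratum with positive exponent. Theorem 1 gives the almost sure claim.

To prove (16), we kill the process outside a shrinking sequence of balls. Fix $s\ge2$ and put

$$\bar\mu=\mu(s),\qquad Y_i=2^{-i}Y(s),\qquad r_i=Y_i^{1/(2a)}.$$

We claim that

$$\mathbb P(\|X_{s+1}-x^*\|\ge r)\le CY_0^{1/4}+C(\bar\mu/r)^{a/2}.\tag{18}$$

We may assume that $Y_0$ is below a small fixed constant, since otherwise (18) is trivial.

Starting at time $s$, run stages $i=0,1,\dots$ as long as $Y_i\ge C_2\bar\mu^a$, where $C_2\ge1$ is a large constant. In these stages $r_i\ge\bar\mu$. Stage $i$ starts with $Y\le Y_i$. It uses a killing rate that vanishes on $B_{r_i/2}(x^*)$ and equals $r_i^{-2}$ outside $B_{r_i}(x^*)$. By (6) and (11),

$$Y'\le-cr_i^{-2}(Y-C\bar\mu^a).$$

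So after time $Cr_i^2$ we have $Y\le Y_i/4+C\bar\mu^a\le Y_{i+1}$, and the stage ends. By (13) with $\theta=a$, the mass killed in this stage is at most $Cr_i^{-a/2}Y_i^{1/2}=CY_i^{1/4}$.

All stages together take time at most $CY_0^{1/a}\le1$ and kill mass at most $CY_0^{1/4}$. Afterwards we stop killing, and $Y\le C_2\bar\mu^a$ persists by (11). Lemma 1 and (5) bound the surviving mass at distance at least $r$ by $C(\bar\mu/r)^{a/2}$. This proves (18).

Now take $s=t-1$ and use (12). Since $s/2\ge t/3$, and (16) is trivial when $\mu(t/3)>r$, we obtain (16).

(ii) Let $\mathcal X^e$ be the perturbed feasible set and put $x^e=x^*+A^+e$, where $A^+$ is the pseudoinverse. On $\ker A$, the gauge of $\mathcal X^e-x^e$ is

$$\pi_e(\zeta)=\max_i\max\Big\{\frac{\zeta_i}{\upsilon_i-x^e_i},\ \frac{-\zeta_i}{l_i+x^e_i}\Big\}.$$

For small $e$, these gauges are uniformly Lipschitz and uniformly comparable to the norm, and $\pi_0/\pi_e=1+O(\|e\|)$. Define

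$$\Phi(x^*+\zeta)=x^e+\zeta\,\pi_0(\zeta)/\pi_e(\zeta),\qquad\Phi(x^*)=x^e.$$

This is a uniformly bi-Lipschitz map of $\mathcal X$ onto $\mathcal X^e$, and $\|\Phi(x)-x\|\le C\|e\|$. For $\mu\ge\|e\|$ it follows that $\omega_\mu\circ\Phi\asymp\omega_\mu$.

Hence (4)–(6) hold uniformly on $\mathcal X^e$, with center $x^e$. The Nash inequality also transfers through $\Phi$, so the Neumann heat kernel bound, and with it the bound on $Y(1)$, is uniform. The proof of (i) now gives (16) with $x^e$ in place of $x^*$. This suffices when $r\ge2\|A^+e\|$. For smaller $r$, the bound (16) is trivial because $\mu\ge\|e\|$.

(iii) By (17), every stratum other than $\mathcal X$ has negative exponent. Apply Theorem 1(i).

(iv) By (17), Assumption 1 holds and $\mathcal M=\{x^*\}$. Choose an inclusion-minimal stratum $\tau$ that does not contain $x^*$. All its points have the same support, and their nonzero entries are bounded away from zero by compactness. Nearby points outside $\tau$ therefore have strictly larger support. So $D\ge\gamma-1$, and Theorem 2(ii) applies. ∎

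**Remark 2.** Any $\gamma\in(\frac{n-m}{n-m+1},1)$ works for all $k<m$. In (16), take a schedule with $\mu(1)\ge1/2$ and $\mu(2)\le cr\varepsilon^{4/a}$. Accuracy $r$ is then reached with probability at least $1-\varepsilon$ in time $O(1+\log(1/\varepsilon))$, which does not depend on $r$. This is the time of the continuous system, whose drift can be as large as $1/\mu$. With measurement error, letting $\mu$ decrease to $\|e\|$ gives an error of order $\|e\|$ in probability.

## 6. Conclusions

Near a stratum, the noise offsets the logarithmic penalty by the codimension. On a box this shifts the penalty parameter, and after compensation the network solves (1) globally below a sharp smoothing rate. For a generic linear system with a solution of sparsity $k<m$, the same effect removes every spurious trap and preserves the sparse solution, so cooling is unnecessary.

The boundary cases $\beta D=1$, $\gamma=1$ and $\gamma=(n-m)/(n-k)$ are not decided here. The dependence of the constants on the dimension also remains open.

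## Appendix A. A covering by convex cells

Define $N\ge1$ by $2^{-N}<\mu\le2^{1-N}$. A *flag* is a sequence $F=(\sigma_1\subseteq\dots\subseteq\sigma_N)$ of strata, with repetitions allowed. We regard it as a multiset and put

$$w(F)=\sum_qw(\sigma_q),\qquad j_i(F)=\#\{q:i\in Z_{\sigma_q}\}.$$

Then $i\in Z_{\sigma_q}$ exactly when $q\le j_i$, so the vector $j(F)$ determines $F$. With $\varrho=\max\{1,\max_{\mathcal X}\|x\|_\infty\}$, let

$$K_F=\{x\in\mathcal X:|x_i|\le\varrho2^{-j_i}\text{ for all }i\}.$$

Fix $\delta>0$ and a finite set $\mathcal N\subset\mathcal X$ such that every point of every stratum $\sigma$ is within $\delta/8$ of $\mathcal N\cap\sigma$. A *cell* is a pair $\xi=(F,z)$ with *anchor* $z\in\mathcal N\cap\sigma_1$. There are $O(N^n)$ cells. Define

$$K_\xi=K_F\cap B_\delta(z),\qquad M_\xi=\mu^{g(z)}2^{w(F)},\qquad \operatorname{lev}\xi=g(z)-w(F)/N.$$

Thus $M_\xi\asymp\mu^{\operatorname{lev}\xi}$. Write $\langle\cdot\rangle_\xi$ for the mean over $K_\xi$, and put $G_\xi=(\operatorname{diam}K_\xi)^2\langle\|\nabla u\|^2\rangle_\xi$.

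Two cells $(F,z)$ and $(F',z')$ are *neighbors* if $\|j(F)-j(F')\|_\infty\le1$, $\|z-z'\|\le\delta/2$, and one of the anchors lies in $\sigma_1\cap\sigma_1'$. Let $L$ be the Lipschitz constant of $g$. Constants in this appendix may depend on $\delta$.

**Lemma 2.**

*(i) $|K_\xi|\asymp|K_F|\asymp2^{-\sum_q\operatorname{codim}\sigma_q}$.*

*(ii) Every $x\in\mathcal X$ lies in some $K_\xi$ with $2^{-j_i}\le C(|x_i|+\mu)$ for all $i$. For measurable $\phi\ge0$,*

$$c\mu^{L\delta}\int\phi\,\omega_\mu\le\sum_\xi M_\xi\langle\phi\rangle_\xi\le C\mu^{-L\delta}\int\phi\,\omega_\mu.\tag{19}$$

*(iii) $\langle u^2\rangle_\xi\le\langle u\rangle_\xi^2+G_\xi$. For neighbors, $(\langle u\rangle_\xi-\langle u\rangle_{\xi'})^2\le C(G_\xi+G_{\xi'})$.*

*Proof.* (i) For $1\le\iota\le d$, let $n_\iota=\#\{q:\dim\sigma_q<\iota\}$. Then $\sum_\iota n_\iota=\sum_q\operatorname{codim}\sigma_q$. By Proposition 1, $K_F$ lies within $\kappa\varrho2^{-q}$ of $\sigma_q$. Use orthonormal coordinates adapted to the nested affine hulls of the $\sigma_q$. The $\iota$-th coordinate is then $O(2^{-n_\iota})$ on $K_F$, which gives the upper bound.

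For the lower bound, choose affinely independent $y_0,\dots,y_d\in\mathcal X$ with $y_0,\dots,y_{\dim\sigma_q}\in\sigma_q$ for all $q$. Let the choice depend only on the set of distinct members of $F$, so that finitely many choices occur. We claim that $y_0+2^{-n_\iota}(y_\iota-y_0)\in K_F$. If $j_i>n_\iota$, the $i$-th entry of this point is zero. If $1\le j_i\le n_\iota$, its modulus is at most $\varrho2^{-n_\iota}\le\varrho2^{-j_i}$. If $j_i=0$, the constraint is automatic. So $K_F$ contains a simplex of volume $c2^{-\sum n_\iota}$.

A homothety with center $z\in K_F$ and fixed ratio maps $K_F$ into $K_\xi$. This proves (i).

(ii) Put $\epsilon_1=\min\{\epsilon_0,1/\kappa,\delta/(2\kappa)\}$. Given $x$, let

$$J_q=\{i:|x_i|\le\epsilon_12^{-q}\},\qquad\sigma_q=\mathcal X_{J_q}.$$

By Proposition 1, these sets form a flag and $\operatorname{dist}(x,\sigma_q)\le\kappa\epsilon_12^{-q}$. Hence $x\in K_F$, and $x$ is within $\delta$ of some $z\in\mathcal N\cap\sigma_1$. If $j_i<N$, then $i\notin J_{j_i+1}$, so $|x_i|>\epsilon_12^{-j_i-1}$. If $j_i=N$, then $2^{-j_i}<\mu$. This proves the first claim.

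By (i), $M_\xi/|K_\xi|\asymp\mu^{g(z)}2^{\gamma\sum_i j_i}$. Also $|g-g(z)|\le L\delta$ on $K_\xi$. The first claim therefore gives the lower bound in (19). The upper bound follows from

$$\sum_F2^{\gamma\sum_ij_i}1_{K_F}(x)\le\prod_i\sum_{j=0}^N2^{\gamma j}1\{|x_i|\le\varrho2^{-j}\}\le C\prod_i(x_i^2+\mu^2)^{-\gamma/2}.$$

(iii) The first claim is Proposition 2. For neighbors, take the homothety centered at the anchor in $\sigma_1\cap\sigma_1'$, with ratio $\min\{1/2,\delta/(2\operatorname{diam}\mathcal X)\}$. It maps both $K_F$ and $K_{F'}$ into $K_\xi\cap K_{\xi'}$. This intersection therefore occupies a fixed fraction of each cell. Compare both means with the mean over the intersection, using Proposition 2. ∎

## Appendix B. Proof of Proposition 4

Here $g=0$ and $L=0$. Take $\delta=2\operatorname{diam}\mathcal X$. Then $K_\xi=K_F$, and we may index cells by flags. Put $a_0=\min_{\sigma\ne\mathcal X}|w(\sigma)|>0$. If $\mathcal X$ is the only stratum, the claims are trivial.

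*Proof of (i) and (5).* A flag with $P$ members of positive exponent and $S$ members of negative exponent has $M_F\le2^{\gamma nP-a_0S}$. There are at most $(P+1)^n(S+1)^n$ such flags.

If $\Sigma=\emptyset$, then $P=0$, so $\sum_FM_F\le C$. Now (19) and monotone convergence give (i).

Suppose that $K_F$ contains a point at distance at least $r$ from $\Sigma$. Every member $\sigma_q$ of positive exponent then satisfies $r\le\kappa\varrho2^{-q}$. So $2^P\le\kappa\varrho/r$, and summation gives (5). If only one stratum has positive exponent, there are at most $(S+1)^n$ flags for each pair $(P,S)$, and $M_F\le2^{aP-a_0S}$. This gives $\theta=a$.

*Proof of (4).* Call a flag *terminal* if all its members have positive exponent. Assign to every other flag one successor, as follows.

1. If it has a member of positive exponent, replace a member of nonpositive exponent by a copy of that member.
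2. Otherwise, if it has a member of negative exponent, replace that member by $\mathcal X$.
3. If it is $(\mathcal X,\dots,\mathcal X)$, replace one member by a fixed stratum of positive exponent.

A flag and its successor are neighbors, with a common anchor. Each step increases $w(F)$ by at least $a_0$. So the successors $F=F^0,F^1,\dots$ reach a terminal flag, and $M_F\le2^{-a_0s}M_{F^s}$.

Put $\tilde G_F=G_F+\langle u\rangle_F^2$ for terminal $F$, and $\tilde G_F=G_F$ otherwise. By Lemma 2(iii) and the Cauchy–Schwarz inequality,

$$\langle u^2\rangle_F\le C\sum_s(1+s)^2\tilde G_{F^s}.$$

Since $\|j(F)-j(F^s)\|_\infty\le s$, at most $(2s+1)^n$ flags have a given $s$-th successor. Therefore

$$\sum_FM_F\langle u^2\rangle_F\le C\sum_{s\ge0}(2s+1)^{n+2}2^{-a_0s}\sum_FM_F\tilde G_F\le C\sum_FM_F\tilde G_F.\tag{20}$$

Terminal flags have $M_F\ge\mu^{-a}$, so

$$\sum_{F\text{ terminal}}M_F\langle u\rangle_F^2\le\mu^a\Big(\sum_FM_F\langle|u|\rangle_F\Big)^2.$$

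Together with (19), this proves (4).

*Proof of (6).* By (4), it suffices to treat small $r$. Let $\mathcal F_r$ be the set of flags with $2^{-j_i}\le C_3r$ for all $i\in Z_{\{x^*\}}$. Since $\mu\le r$, Lemma 2(i) and (ii) give, for a large constant $C_3$,

$$\int_{B_r(x^*)}u^2\omega_\mu\le C\sum_{F\in\mathcal F_r}M_F\langle u^2\rangle_F.$$

If $C_3r<1$, every flag in $\mathcal F_r$ has $\sigma_1=\{x^*\}$. Passing to its successor inserts another copy of $\{x^*\}$ and does not decrease any $j_i$. So $\mathcal F_r$ is closed under successors, and (20) holds with the sums restricted to $\mathcal F_r$. By Proposition 1, $\operatorname{diam}K_F\le Cr$ for these flags. This supplies the factor $r^2$ in (6). ∎

## Appendix C. Proof of Proposition 5

(i) Let $J$ be the set of indices at which $x$ or $y$ vanishes. Then $\|x_J\|_\infty\le\delta$. For small $\delta$, Proposition 1 gives $z\in\sigma(x)\cap\sigma(y)$ within $\kappa\delta$ of $x$. Use the path $[x,z]\cup[z,y]$, together with the bound $U\le g-w(\sigma)$ on each stratum $\sigma$.

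(ii) By Assumption 1, $\operatorname{lev}(F,z)\ge U(z)$. A cell meeting $B$ has its anchor within $\delta$ of $B$. For small $\delta$, lower semicontinuity makes its level at least $\min_BU-\epsilon/2$. There are $O(N^n)$ cells, so (19) gives the upper bound.

Write $[\sigma]$ for the flag consisting of $N$ copies of $\sigma$. For the lower bound, apply (19) to the cell $([\sigma(x)],z)$ with $\|z-x\|\le\delta/8$ and $\delta$ small.

(iii) Subtracting $\ell$ from $g$, we may assume $\ell=0$. Take $\delta\le\delta_0$ small, and put

$$I=\int|u|\nu,\qquad\mathcal D=\int(\|\nabla u\|^2+\chi u^2)\nu.$$

By (19), every cell satisfies

$$M_\xi\big(G_\xi+\langle\chi u^2\rangle_\xi\big)\le C\mu^{-L\delta}\mathcal D,\qquad M_\xi|\langle u\rangle_\xi|\le C\mu^{-L\delta}I.\tag{21}$$

It suffices to prove that every cell $\xi=(F,z)$ satisfies

$$M_\xi\langle u^2\rangle_\xi\le CN^2\mu^{-4L\delta}\big(\mu^{-D'}\mathcal D+I^2\big).\tag{22}$$

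Indeed, summing (22) over the cells gives (7) once $5L\delta<\epsilon$.

If $\chi\ge1$ on $K_\xi$, then (22) follows from (21). If $\operatorname{lev}\xi\le0$, then $M_\xi\ge c$, and (22) follows from (21) and Lemma 2(iii).

In the remaining case, $M_\xi\le C$, and a path $\Gamma\subset\{U\le U(z)+D'\}$ joins $z$ to a point $y$ with $U(y)\le0$. We construct a chain of $O(N)$ neighboring cells from $\xi$ to a cell of level at most $L\delta$. All levels along it will be at most $\operatorname{lev}\xi+D'+2L\delta$.

First replace the members of $F$ one at a time by $\sigma(z)$. The level does not increase, and it ends at $U(z)$.

Next consider the cells $([\sigma],z')$ of level at most $U(z)+D'+L\delta$, and attach to each the closed patch $\sigma\cap B_{\delta/8}(z')$. These finitely many patches cover $\Gamma$. The point $y$ lies in a patch whose cell has level at most $L\delta$. Since $\Gamma$ is connected, a sequence of intersecting patches, of length bounded independently of $\mu$, joins the patch of $([\sigma(z)],z)$ to this one.

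Consider two consecutive patches, with strata $\sigma$ and $\sigma'$. Put $\tau=\sigma\cap\sigma'$, and choose $z''\in\mathcal N\cap\tau$ within $\delta/8$ of a common point. Pass from the first cell to the second in four moves:

1. Move the anchor to $z''$.
2. Replace the copies of $\sigma$ by $\tau$, one at a time.
3. Replace the copies of $\tau$ by $\sigma'$, one at a time.
4. Move the anchor to that of the second patch.

Assumption 1 gives $w(\tau)\ge\max\{w(\sigma),w(\sigma')\}$, so the stated bound on the levels holds.

Every cell $\xi'$ of the chain thus satisfies $M_\xi\le C\mu^{-D'-2L\delta}M_{\xi'}$, and the last cell has mass at least $c\mu^{L\delta}$. Telescoping the means along the chain, and using Lemma 2(iii) and (21), gives (22). ∎

## References

[1] W. Li, W. Bian, Projection neural network for a class of sparse regression problems with cardinality penalty, arXiv:2004.00858.

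[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, R. G. Baraniuk, Distributed compressive sensing, arXiv:0901.3403.

[3] D. L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009).

[4] A. Sakata, T. Obuchi, Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control, arXiv:1902.07436.

[5] K. Morita, F. Ricci-Tersenghi, M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511.

[6] S. Geman, C.-R. Hwang, Diffusions for global optimization, SIAM J. Control Optim. 24 (1986).

[7] B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988).

[8] R. Holley, S. Kusuoka, D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, J. Funct. Anal. 83 (1989).

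[9] O. Catoni, Rough large deviation estimates for simulated annealing: application to exponential schedules, Ann. Probab. 20 (1992).

[10] E. J. Candès, M. B. Wakin, S. P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, J. Fourier Anal. Appl. 14 (2008).

[11] A. S. Dalalyan, A. B. Tsybakov, Sparse regression learning by aggregation and Langevin Monte-Carlo, J. Comput. System Sci. 78 (2012).

[12] M. Mustață, Multiplier ideals of hyperplane arrangements, Trans. Amer. Math. Soc. 358 (2006).

[13] N. Fournier, Y. Tardy, Collisions of the supercritical Keller–Segel particle system, arXiv preprint (2021).

[14] M. Benaïm, L. Miclo, The asymptotic behavior of fraudulent algorithms, arXiv preprint (2024).

[15] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).

[16] M. Bebendorf, A note on the Poincaré inequality for convex domains, Z. Anal. Anwend. 22 (2003).

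[17] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979).

[18] R. F. Bass, P. Hsu, Some potential theory for reflecting Brownian motion in Hölder and Lipschitz domains, Ann. Probab. 19 (1991).

[19] J.-L. Lions, E. Magenes, Non-Homogeneous Boundary Value Problems and Applications I, Springer, 1972.
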